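# Sharp Generalization and Total Variation Bounds for 1-by-1 Convolutional AutoEncoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ledent, Kasalický, Alves and Lauw bounded the sample complexity of the Conv4Rec recommender by its parameter count, roughly $(m+n)r$ for $m$ users, $n$ items and bottleneck dimension $r$. Under the same hypotheses, for convolutions of bounded width, we replace this by $(m+n)\,r\log(1+\Lambda^2/r)$, where $\Lambda$ bounds the product of the norms. This quantity stays bounded as $r\to\infty$. For ReLU decoders the logarithm can also be capped by the depth, and the resulting bound is optimal up to a constant. The same authors recover the interaction distribution from $N$ samples at rate $N^{-1/4}$ in total variation. We show that this exponent cannot be improved in general for their loss. A normalized likelihood attains the exponent $1/2$ up to a logarithm, with a bound that again stays finite as $r\to\infty$. That bound is minimax optimal up to a constant once the depth is logarithmic.

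## I. Introduction

A recommender system observes which items its users consume (*implicit feedback*) and how they rate them (*explicit feedback*). Conv4Rec [1] models both with one autoencoder. Each of $m$ users is encoded in $\mathbb R^r$. A decoder with $L$ layers and $D_2$ weights then outputs, for each of $n$ items, a distribution over the ratings and the event of no interaction.

Suppose that the initial layers have norm at most $1+\nu$ and that training moves them by at most $\beta$ in total. Theorem 1 of [1] bounds the generalization gap of the square loss on $N$ samples by

$$\widetilde O\Big(\sqrt{(mr+D_2)(1+\beta+\nu L)/N}\Big).\tag{1}$$

If the ground truth is realizable and the scores are bounded by $B$, Theorem 3 of [1] bounds the total variation error by

$$\widetilde O\Big(\sqrt B\,\big[(mr+D_2)(1+\beta+\nu L)/N\big]^{1/4}\Big).\tag{2}$$

Both bounds need more samples than parameters. The norm-based Theorem 2 of [1] also contains a term $\sqrt{mr/N}$.

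Our contributions are the following.

1. We prove a generalization bound which is never worse than (1), up to a constant, and which does not deteriorate as $r\to\infty$. For fixed norms and channel widths it saves a factor of order $r$ in sample complexity (Theorem 1).
2. We improve the exponent in (2) to $1/2$ and obtain a fast rate for the excess square loss with noisy ratings. This holds for a normalized likelihood, with no factor $B$. It also holds for the loss of [1] when the data are sparse (Theorem 2).
3. We show that, without sparsity, the exponent $1/4$ is exact for the loss of [1] (Theorem 3).
4. We prove lower bounds which match jointly in $m,n,r,N$ and the norms, including the logarithms (Theorem 4).

## II. Related Works

**Matrix completion.** Srebro and Shraibman [3] derived rank-free bounds for the max-norm from Grothendieck's inequality, and we use their argument in Proposition B.3. Cai and Zhou [4] obtained optimal max-norm rates for binary observations with a known link. Ledent and Alves [5] composed matrix classes with trainable entrywise functions. These works concern the ratings rather than the sampling distribution. The follow-up [6] treats both feedback types when the sampling distribution is low-rank and well-conditioned.

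**Compression and neural networks.** Alon and Klartag [7] used randomized rounding to compress inner products, and the shape $r\log(1+\cdot/r)$ of our bounds goes back to their result. We adapt the rounding to an Orlicz norm, which removes a logarithm of the number of points and still controls likelihood ratios. Daniely and Granot [8] proved bounds sublinear in the parameter count for networks with smooth activations. Our Lipschitz estimates follow [1], [2], and our depth bound is the argument of [9]. The lower bounds combine bit extraction [10] with the sawtooth of [11], within the norm budget of [1].

**Estimation of distributions.** Low-rank probability matrices are studied in [13], and multinomial likelihoods were used for recommendation in [14]. Our likelihood argument starts from the classical one of Wong and Shen [12]. Their theory, applied to the covering numbers of [1], essentially gives Theorem 2(a) for the pair (II) below. The bounds for the pair (I), the analysis of the loss of [1] and the lower bounds are, to our knowledge, new.

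## III. Methodology

**Basic notation.** We observe $N$ i.i.d. triples $z=(i,j,\kappa)$ from a distribution $p$ on $[m]\times[n]\times[k]$. Such a triple says that the entry $e=(i,j)$ received the rating $u_\kappa$. Here $u_1<\dots<u_k$ and $\tilde u=u_k-u_1$. Empirical means are written $\widehat{\mathbb E}$. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ may depend on $k$. We write $h^2(p,p')=\sum_z(\sqrt{p_z}-\sqrt{p'_z})^2$.

**Architecture.** The decoder has $L_0$ fully connected layers followed by $L-L_0\ge1$ convolutions of window size one. It has no biases, and its widths are $K_0=r,K_1,\dots,K_L=k+1$. Layer $L_0$ has one matrix $W^{L_0}_j\in\mathbb R^{K\times q}$ per item, where $K=K_{L_0}$ and $q=K_{L_0-1}$. Later layers are shared by all items. The activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$, as the proofs in [1] also require. The last layer may be taken with or without activation.

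**Forward pass.** The embedding $x_i\in\mathbb R^r$ yields scores $g_{ij}\in\mathbb R^{k+1}$ and probabilities $G_{ij}=\mathrm{softmax}(g_{ij})$, with index $0$ for no interaction. The predicted rating and the predicted distribution are

$$F_e=\frac{\sum_{\kappa\ge1}u_\kappa G_{e\kappa}}{\sum_{\kappa\geq1}G_{e\kappa}},\qquad p_g(e,\kappa)=\frac{G_{e\kappa}}{\sum_{e'}(1-G_{e'0})}.$$

The population and empirical means of $(F_e-u_\kappa)^2$ are $\mathcal P_{\rm pop}(g)$ and $\mathcal P_{\rm emp}(g)$. The Bayes risk is $\mathcal P^*$.

**Loss functions.** The loss analysed in Theorem 3 of [1] and the normalized likelihood are, respectively,

$$\widehat{\mathcal L}(g)=\widehat{\mathbb E}[g_{e0}-g_{e\kappa}]-\frac1N\sum_e\log G_{e0},\qquad \widehat{\mathcal N}(g)=-\widehat{\mathbb E}\log p_g .$$

## IV. Generalization Bounds

### A. Architecture-specific norms

As in [1], $\|W^\ell\|_\ell$ is the spectral norm, with two exceptions. It is $\max_j\|W_j^{L_0}\|$ at layer $L_0$, and it is the largest Euclidean row norm at layer $L$.

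Fix $\beta,\nu,\chi>0$ and an initialization with $\|M^\ell\|_\ell\le1+\nu$. Let $\mathcal G$ be the set of score tensors obtained from

$$\max_i\|x_i\|\le\chi,\qquad\sum_\ell\|W^\ell-M^\ell\|_\ell\le\beta .$$

This is the class used in the proofs of [1]. The embeddings are free, so upper bounds for $\mathcal G$ apply to every encoder. Put

$$\Lambda=\chi\Big(1+\nu+\frac\beta L\Big)^L,\quad D_c=1+\sum_{\ell>L_0}K_\ell K_{\ell-1},\quad S=m+nK+D_c\log\big((2+\beta)N\big).$$

Every result involving $(d,\lambda)$ holds for each of the two pairs

$$\text{(I)}\ \ d=Sq,\ \ \lambda=\Lambda\sqrt{K/q};\qquad\qquad\text{(II)}\ \ d=mr+D_2,\ \ \lambda=(1+\beta)\Lambda .$$

To interpret the results, we call *standard* the regime where $L_0=1$ (so $q=r$), the widths $K_1,\dots,K_L$ are bounded by a constant, and $L\log((2+\beta)N)\le m+n$. Then $S\asymp m+n$. The experiments of [1] use $L_0=1$, at most 16 channels and $r$ up to 128.

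### B. Bounds beyond parameter counting

**Theorem 1.** *Let $\mathfrak d=d\log(1+\lambda^2)$. For every $p$, with probability at least $1-\delta$,*

$$\sup_{g\in\mathcal G}|\mathcal P_{\rm pop}(g)-\mathcal P_{\rm emp}(g)|\le C\tilde u^2\sqrt{\frac{\mathfrak d+\log(2/\delta)}N}.$$

*If $\sigma$ is the ReLU, one may also take $\mathfrak d=C_k(mr+D_2)\sum_{\ell\ge1}K_\ell$.*

**Interpretation.** Since $\Lambda\le\chi e^{\beta+\nu L}$, pair (II) recovers (1) without its factor $\log N$. The improvement comes from pair (I), for which

$$\mathfrak d=Sq\log(1+K\Lambda^2/q)\le SK\Lambda^2 .$$

The right-hand side involves neither $r$ nor the widths of the layers before $L_0$. In the standard regime with fixed norms, $O((m+n)/\epsilon^2)$ samples give a gap of $\epsilon\tilde u^2$, whereas (1) asks for at least $(m+n)r/\epsilon^2$.

### C. Total variation guarantees

Define

$$\rho^2=\frac dN\log\Big(1+\lambda\sqrt{N/d}\Big).$$

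**Theorem 2.** *Let $t\ge1$.*

*(a) Fix $\bar g\in\mathcal G$, and let the estimator $\hat g\in\mathcal G$ satisfy $\widehat{\mathcal N}(\hat g)\le\widehat{\mathcal N}(\bar g)$. For every $p$,*

$$\mathbb E\,h^2(p,p_{\hat g})\le8\,\mathrm{KL}(p\|p_{\bar g})+C\rho^2 .$$

*If $p=p_{\bar g}$, then $h^2(p,p_{\hat g})\le Ct\rho^2$ with probability at least $1-2e^{-t(m+n)}$.*

*(b) Assume, as in [1], that $G^*_{e\kappa}=Np_{e\kappa}$ for all $e$ and $\kappa\ge1$, where $g^*\in\mathcal G$ and $\|g^*\|_\infty\le B$. Let $\gamma=\min_eG^*_{e0}$. With probability at least $1-2e^{-t(m+n)}$, every $\hat g\in\mathcal G$ with $\|\hat g\|_\infty\le B$ and $\widehat{\mathcal L}(\hat g)\le\widehat{\mathcal L}(g^*)$ satisfies*

$$h^2(p,p_{\hat g})\le\mathrm{KL}(p\|p_{\hat g})\le Ct\min\Big\{\frac{1+B}\gamma\rho^2,\ \lambda\sqrt{d/N}\Big\}.$$

*(c) For every $g$, we have $\|p-p_g\|_1\le2h(p,p_g)$ and $\mathcal P_{\rm pop}(g)-\mathcal P^*\le4\tilde u^2h^2(p,p_g)$.*

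**Interpretation.** The realizability assumption of [1] implies $p=p_{g^*}$. Under it, the normalized likelihood has total variation error $O(\rho)$ and excess square loss $O(\tilde u^2\rho^2)$. With pair (II), these have exponents $1/2$ and $1$ in $(mr+D_2)/N$, up to logarithms. Both exponents are $1/4$ in [1], where the square loss bound also assumes noiseless ratings. With pair (I), in the standard regime,

$$\rho^2\asymp\frac{(m+n)r}N\log\Big(1+\frac\Lambda r\sqrt{\frac N{m+n}}\Big)\le\Lambda\sqrt{\frac{m+n}N}.\tag{3}$$

Part (b) concerns the estimator of [1] itself. If each entry is expected to be sampled at most $1/2$ times, then $\gamma\ge1/2$, and only a factor of order $1+B$ is lost in $h^2$. The next result shows that the dependence on $\gamma$ cannot be dropped.

**Theorem 3.** *Let $m=n^2$, $N=mn-1$, $r=L_0=1$, $k=L=2$, $K=3$ and $\beta=\nu=1$, and let $\sigma$ be the identity. There are $B\asymp\chi\asymp\log N$, an initialization and a distribution $p$ as in Theorem 2(b) with the following property. With probability tending to one as $n\to\infty$, every minimizer $\hat g$ of $\widehat{\mathcal L}$ over $\{g\in\mathcal G:\|g\|_\infty\le B\}$ satisfies*

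$$\|p-p_{\hat g}\|_1\ge c\sqrt B\,\big[(mr+D_2)/N\big]^{1/4}.$$

On this instance the loss of [1] has error at least $n^{-1/4}$ in order, while the normalized likelihood has error $O(\sqrt{\log n/n})$.

### D. Lower bounds

Let

$$\mathfrak D(T)=\min\big\{N,\ (m+n)rL,\ (m+n)r\log(1+T/r)\big\}.$$

**Theorem 4.** *Let $\sigma$ be the ReLU, $L_0=1$, $L\ge5$, $r,k\ge2$ and $K_1,\dots,K_{L-1}\ge4$. Assume that $\beta\ge1+\nu$, $\Lambda\ge1$ and $m+n\le N\le mn/2$.*

*(a) For some initialization and some $p$,*

$$\mathbb E\sup_{g\in\mathcal G}\big(\mathcal P_{\rm pop}(g)-\mathcal P_{\rm emp}(g)\big)\ge c_k\tilde u^2\sqrt{\mathfrak D(\Lambda^2)/N}.$$

*(b) Let $B=\log((k+2)mn/N)$ and $T=\Lambda\sqrt{N/(m+n)}$, and assume $\Lambda\ge8B$. For some initialization, the following holds for all estimators $\hat p$ of the distribution and $\hat F$ of the ratings:*

$$\sup_p\mathbb E\|\hat p-p\|_1\ge c_k\sqrt{\mathfrak D(T)/N},\qquad\sup_p\mathbb E\big[\mathcal P_{\rm pop}(\hat F)-\mathcal P^*\big]\ge c_k\tilde u^2\,\mathfrak D(T)/N .$$

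*The suprema range over the distributions of Theorem 2(b) with $\gamma\ge1/2$.*

**Interpretation.** Under these assumptions and in the standard regime, the worst-case generalization gap is of order exactly $\tilde u^2\sqrt{\mathfrak D(\Lambda^2)/N}$. If also $L\gtrsim\log(1+T/r)$, the minimax total variation risk is of order $\min(1,\rho)$, with $\rho$ as in (3). The minimax excess square loss is then of order $\tilde u^2\min(1,\rho^2)$.

**Remark.** A condition like $\Lambda\ge8B$ is needed for sparse data. Scores are bounded by $\Lambda$, so $G^*=Np$ forces $2\Lambda\ge\log(k(mn/N-1))$.

**Conclusion.** The sample complexity of Conv4Rec saturates as the bottleneck grows, and the exponent $1/4$ in (2) comes from the loss function. Three questions remain open. We have not determined the optimal dependence on the channel widths. For shallower decoders, a factor $\log(1+T/r)/L$ separates (3) from Theorem 4(b). Finally, the lower bounds concern free embeddings, so a specific encoder could define an easier class.

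## Appendix A. Notations and General Considerations

Write $\mathbb D=\widehat{\mathbb E}-\mathbb E_p$, and let $\varsigma$ be the logistic function. For a distribution $\mu$ on the entries, define the norm

$$\|g\|_\mu=\inf\Big\{s>0:\sum_e\mu_e\exp(\|g_e\|_\infty^2/s^2)\le2\Big\}$$

on tensors restricted to the support of $\mu$. For a distribution on triples, we use its marginal on entries. Put $H(\epsilon)=d\log(1+\lambda/\epsilon)$, and note that $d\ge m+n$ for both pairs.

**Lemma A.1.**

*(i) Every $g\in\mathcal G$ has $\|g\|_\infty\le\Lambda$. The set $\mathcal G$ has a sup-norm $\epsilon$-net of size at most $(1+2(1+\beta)\Lambda/\epsilon)^{mr+D_2}$.*

*(ii) Every $g\in\mathcal G$ has the form $g_{ij}=f(V_jy_i)$, where $y_i\in\mathbb R^q$ and the rows of $V_j\in\mathbb R^{K\times q}$ have norm at most one. The map $f$ belongs to a fixed family $\mathcal H$ of $\Lambda$-Lipschitz maps $\ell_2^K\to\ell_\infty^{k+1}$ vanishing at $0$. For the sup norm on the unit ball, $\mathcal H$ contains an $\epsilon$-net of size at most $(1+2\beta\Lambda/\epsilon)^{D_c}$.*

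*Proof.* Let $s_\ell=1+\nu+\|W^\ell-M^\ell\|_\ell\ge\max(1,\|W^\ell\|_\ell)$. The AM–GM inequality gives $\chi\prod_\ell s_\ell\le\Lambda$, and hence $\|g\|_\infty\le\Lambda$.

Perturbing only $W^\ell$ by $E$ moves $g$ by at most $\Lambda\|E\|_\ell$. Perturbing only $x_i$ by $v$ moves it by at most $\Lambda\|v\|/\chi$. The parameter set is convex, so by subdividing segments, $g$ is $\Lambda$-Lipschitz for the norm $\max_i\|x_i\|/\chi+\sum_\ell\|W^\ell\|_\ell$. A subset of a $D$-dimensional ball of radius $R$ contains an $\epsilon$-net of size at most $(1+2R/\epsilon)^D$. Taking $R=1+\beta$ proves (i).

For (ii), let $\beta_0=\sum_{\ell\le L_0}\|W^\ell-M^\ell\|_\ell$ and $\alpha(\beta_0)=\chi(1+\nu+\beta_0/L_0)^{L_0}$. The preactivation of layer $L_0$ equals $\alpha(\beta_0)V_jy_i$ with $V_j,y_i$ as required. Let $f(v)$ be the output of the convolutions on $\sigma(\alpha(\beta_0)v)$. Its Lipschitz constant is at most $\alpha(\beta_0)\prod_{\ell>L_0}s_\ell\le\Lambda$.

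The parameters $(\beta_0,(W^\ell)_{\ell>L_0})$ range over a convex subset of a $D_c$-dimensional ball of radius $\beta$ for the sum norm. Since $\alpha'\le\alpha$, the argument for (i) applies to them. ∎

## Appendix B. Bounds Beyond Parameter Counting

**Proposition B.1.** *For $0<\epsilon\le\lambda$ there is a set of tensors $\mathcal C_\epsilon\ni0$ with $\log|\mathcal C_\epsilon|\le CH(\epsilon)$ and the following property. For every $g\in\mathcal G$ and every $\mu$, some $g'\in\mathcal C_\epsilon$ has $\|g-g'\|_\mu\le\epsilon$.*

The set does not depend on $\mu$. This will allow $\mu$ to depend on the trained model.

*Proof.* For pair (II), use Lemma A.1(i) at accuracy $\epsilon/2$.

For pair (I), let $\eta=c\epsilon/\lambda\le1$. Let $\Gamma$ be the set of points of $(\eta/\sqrt q)\mathbb Z^q$ with norm at most 2. The lattice cubes around these points lie in the ball of radius 3, whose volume is at most $(C/\sqrt q)^q$. Hence $|\Gamma|\le(C/\eta)^q$.

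Let $\mathcal C_\epsilon$ consist of the tensors $f'(V'_jy'_i)$ for which all $y_i'$ and all rows of the $V'_j$ lie in $\Gamma$, and $f'$ lies in an $\epsilon/4$-net of $\mathcal H$. Since $\Lambda\le\lambda\sqrt q$,

$$\log|\mathcal C_\epsilon|\le(m+nK)q\log(C/\eta)+D_c\log(1+8\beta\sqrt q\,\lambda/\epsilon)\le CH(\epsilon).$$

Given $g_{ij}=f(V_jy_i)$, round each coordinate of the $y_i$ and $V_j$ to an adjacent multiple of $\eta/\sqrt q$, independently and without bias. The rounded vectors lie in $\Gamma$. For a row $v$ of $V_j$,

$$\langle v',y_i'\rangle-\langle v,y_i\rangle=\langle v,y'_i-y_i\rangle+\langle v'-v,y_i'\rangle .$$

By Lemma E.1, applied conditionally on $y_i'$ for the second term, each term has $\psi_2$-norm at most $C\eta/\sqrt q$. Hence $\|V_j'y_i'-V_jy_i\|$ has $\psi_2$-norm at most $C\eta\sqrt{K/q}$.

Take $f'$ within $\epsilon/4$ of $f$. Then

$$\|g_{ij}-g'_{ij}\|_\infty\le\epsilon/4+\Lambda\|V_j'y_i'-V_jy_i\|.$$

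The right-hand side has $\psi_2$-norm at most $\epsilon/2+C\eta\lambda\le\epsilon$ when $c$ is small. Therefore $\mathbb E\sum_e\mu_e\exp(\|g_e-g'_e\|^2_\infty/\epsilon^2)\le2$, and some outcome of the rounding is as required. ∎

For the next two propositions, fix functions $\phi_z:\mathbb R^{k+1}\to\mathbb R$ which are 2-Lipschitz for $\ell_\infty$. Let $\phi(g)$ be the function $z=(e,\kappa)\mapsto\phi_z(g_e)$.

**Proposition B.2.** *Let $\epsilon\le\lambda$ and $u>0$. With probability at least $1-e^{-u}$, all $g\in\mathcal G$ and $g'\in\mathcal C_\epsilon$ with $\|g-g'\|_p\le2\epsilon$ satisfy*

$$|\mathbb D(\phi(g)-\phi(g'))|\le C\epsilon\sqrt{(H(\epsilon)+u)/N}.$$

*Proof.* Let $\epsilon_s=2^{-s}\epsilon$, so that $H(\epsilon_s)\le(1+s)H(\epsilon)$. By Lemma E.1 and a union bound, with probability at least $1-e^{-u}$,

$$|\mathbb D(\phi(a)-\phi(a'))|\le C\|a-a'\|_p\sqrt{((1+s)H(\epsilon)+u)/N}$$

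for all $s\ge1$, $a\in\mathcal C_{\epsilon_s}$ and $a'\in\mathcal C_{\epsilon_{s-1}}$.

Let $g^0=g'$, and for $s\geq1$ choose $g^s\in\mathcal C_{\epsilon_s}$ with $\|g-g^s\|_p\le\epsilon_s$. Then $\|g^s-g^{s-1}\|_p\le5\epsilon_s$, and $g^s\to g$ on the support of $p$. Summing over $s$ proves the claim. ∎

At scales above $\lambda$ we replace covering by contraction.

**Proposition B.3.** *For $t\ge1$, with probability at least $1-e^{-t(m+n)}$,*

$$\sup_{g\in\mathcal G}|\mathbb D(\phi(g)-\phi(0))|\le C\lambda\sqrt{td/N}.$$

*Proof.* For pair (II), apply Proposition B.2 with $\epsilon=\lambda$ and $g'=0$.

For pair (I), fix $f\in\mathcal H$. Let $Y_f$ be the corresponding supremum over all tensors $f(V_jy_i)$ with $V,y$ as in Lemma A.1(ii). This class contains $0$. Symmetrization and Lemma E.2 give

$$\mathbb EY_f\le\frac{C\Lambda}N\,\mathbb E\sup_{V,y}\sum_{o\le N}\sum_{a\le K}\varepsilon_{oa}\langle(V_{j_o})_a,y_{i_o}\rangle,$$

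where the $\varepsilon_{oa}$ are independent signs and $(V_j)_a$ is row $a$ of $V_j$.

By Lemma E.3, replacing the $m+nK$ vectors by signs costs at most a factor 2. What remains is a maximum of $2^{m+nK}$ sums of $NK$ independent signs. Hence $\mathbb EY_f\le C\Lambda\sqrt{K(m+nK)/N}$.

Changing one sample changes $Y_f$ by at most $4\Lambda/N$. Apply McDiarmid's inequality to every $f$ in a $\Lambda/\sqrt N$-net of $\mathcal H$, whose log-cardinality is at most $CS$. With the stated probability, the supremum over $\mathcal G$ is then at most $C\Lambda\sqrt{tKS/N}=C\lambda\sqrt{td/N}$. ∎

**Proof of Theorem 1.** We have $\partial F_e/\partial g_{e\kappa}=p_g(\kappa\mid e)(u_\kappa-F_e)$ for $\kappa\geq1$, so $F_e$ is $\tilde u$-Lipschitz for $\ell_\infty$. Thus $\phi_z(g_e)=(F_e-u_\kappa)^2/\tilde u^2$ is 2-Lipschitz with values in $[0,1]$. Let $Y=\sup_g|\mathbb D\phi(g)|$. By McDiarmid's inequality, it suffices to show that $\mathbb EY\le C\sqrt{(\mathfrak d+1)/N}$.

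If $\lambda\le1$, integrate Proposition B.3. Then use $\mathbb E|\mathbb D\phi(0)|\le N^{-1/2}$ and $\lambda^2\le2\log(1+\lambda^2)$.

If $\lambda>1$, apply Hoeffding's inequality with a union bound over $\mathcal C_1$, and Proposition B.2 with $\epsilon=1$. This gives $\mathbb EY\le C\sqrt{H(1)/N}$, and $H(1)\le\mathfrak d$.

For the ReLU, let $U=\sum_{\ell\ge1}K_\ell\ge L$. At most $U$ units contribute to a given entry. Enumerating their activation patterns shows that a comparison $g_{e\kappa'}-g_{e\kappa}>\theta$ is determined by the signs of at most $(U+1)2^U$ polynomials. These have degree at most $L+1$ in the $mr+D_2$ parameters. By Lemma E.4, the class of functions $v_{\kappa'\kappa}=\varsigma(g_{e\kappa'}-g_{e\kappa})$ has Rademacher complexity at most $C\sqrt{(mr+D_2)U/N}$.

Finally,

$$p_g(\kappa\mid e)=\Big(1+\sum_{\kappa'\in[k]\setminus\{\kappa\}}\frac{v_{\kappa'\kappa}}{1-v_{\kappa'\kappa}}\Big)^{-1}$$

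has partial derivatives bounded by one in the variables $v_{\kappa'\kappa}$. The loss is therefore $C_k$-Lipschitz in them. Symmetrization and Lemma E.2 complete the proof. ∎

## Appendix C. On the Generalization Properties of the Two Loss Functions

In the proof of Theorem 2, let $u=t(m+n)$ and $\epsilon=\sqrt{d/N}$. We distinguish two cases.

- If $\lambda\le\epsilon$, then $\lambda\sqrt{d/N}\le2\rho^2$.
- If $\lambda>\epsilon$, then $H(\epsilon)=N\rho^2$, $\epsilon^2\le2\rho^2$ and $u/N\le2t\rho^2$.

### C.1 The normalized likelihood

**Proof of Theorem 2(a).** Take $\phi_z(g_e)=\log G_{e\kappa}$, which is 2-Lipschitz. Since $\mathbb D$ annihilates constants, $\mathbb D\log p_g=\mathbb D\phi(g)$.

Suppose that $\lambda\le\epsilon$. On the event of Proposition B.3,

$$h^2(p,p_{\hat g})\le\mathrm{KL}(p\|p_{\hat g})\le\mathrm{KL}(p\|p_{\bar g})+\mathbb D(\phi(\hat g)-\phi(\bar g))\le\mathrm{KL}(p\|p_{\bar g})+Ct\rho^2 .$$

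This gives the tail bound, and integration over $t$ gives the bound in expectation.

Suppose now that $\lambda>\epsilon$. For fixed $g'$,

$$\mathbb E\exp\Big(\tfrac N2\widehat{\mathbb E}\log(p_{g'}/p)\Big)=\big(1-\tfrac12h^2(p,p_{g'})\big)^N .$$

By Markov's inequality and a union bound, with probability at least $1-e^{-u}$,

$$\widehat{\mathbb E}\log(p_{g'}/p)\le-h^2(p,p_{g'})+Ct\rho^2\quad\text{for all }g'\in\mathcal C_\epsilon.\tag{4}$$

Work on the intersection of this event with that of Proposition B.2. Take any $g\in\mathcal G$ and write $h=h(p,p_g)$. Proposition B.1 with $\mu=(p+p_g)/2$ provides $g'\in\mathcal C_\epsilon$. By Jensen's inequality, both $\|g-g'\|_p$ and $\|g-g'\|_{p_g}$ are at most $\sqrt2\epsilon$.

Thus $\Delta=\phi(g)-\phi(g')$ has $\psi_2$-norm at most $C\epsilon$ under both $p$ and $p_g$. Since $p_{g'}\propto p_ge^{-\Delta}$, Lemma E.1 gives

$$h^2(p_g,p_{g'})\le\mathrm{KL}(p_g\|p_{g'})=\log\mathbb E_{p_g}e^{-(\Delta-\mathbb E_{p_g}\Delta)}\le C\epsilon^2 .$$

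In particular, $h^2(p,p_{g'})\ge h^2/2-C\epsilon^2$. By Cauchy–Schwarz,

$$|(\mathbb E_p-\mathbb E_{p_g})\Delta|\le h\sqrt{2(\mathbb E_p+\mathbb E_{p_g})\Delta^2}\le C\epsilon h .$$

Together with Proposition B.2, these bounds give

$$\widehat{\mathbb E}\log(p_g/p_{g'})=\mathbb D\Delta+(\mathbb E_p-\mathbb E_{p_g})\Delta+\mathrm{KL}(p_g\|p_{g'})\le C\epsilon h+Ct\rho^2.$$

Adding (4), we obtain $\widehat{\mathbb E}\log(p_g/p)\le-h^2/4+Ct\rho^2$ for all $g\in\mathcal G$. For $g=\hat g$ this yields

$$h^2(p,p_{\hat g})\le4R+Ct\rho^2,\qquad R=\widehat{\mathbb E}\log(p/p_{\bar g}).$$

If $p=p_{\bar g}$, then $R=0$. In general, integrate the tail of $h^2(p,p_{\hat g})-4R$ and use $\mathbb ER=\mathrm{KL}(p\|p_{\bar g})$. ∎

### C.2 The cross-entropy loss

Under the assumption $G^*=Np$, put $\eta_{e\kappa}=g_{e\kappa}-g_{e0}$ and $\mathcal E(g)=\frac1N\sum_e\mathrm{KL}(G_e^*\|G_e)$. Expanding the definition of $\widehat{\mathcal L}$ gives

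$$\widehat{\mathcal L}(g)-\widehat{\mathcal L}(g^*)=\mathcal E(g)-\mathbb D(\eta-\eta^*).\tag{5}$$

**Lemma C.1.** *If $\|g\|_\infty,\|g^*\|_\infty\le B$, then*

$$\mathrm{KL}(p\|p_g)\le\mathcal E(g)\qquad\text{and}\qquad\mathbb E_p(\eta-\eta^*)^2\le(2+4B)\,\mathcal E(g)/\gamma .$$

*Proof.* The first inequality is from [1], and we recall why it holds. Let $Z=\sum_e(1-G_{e0})$. The terms of $N\mathcal E(g)$ with $\kappa\ge1$ sum to $N\,\mathrm{KL}(p\|p_g)+N\log(N/Z)$. By $a\log(a/b)\ge a-b$, we have $N\log(N/Z)\ge N-Z$, and the terms with $\kappa=0$ sum to at least $Z-N$.

The second inequality uses self-concordance, as in [15]. Fix $e$ and let $\Delta=\eta_{e\kappa}-\eta^*_{e\kappa}$, with $\kappa\in\{0,\dots,k\}$ drawn from $G_e^*$. Let $\Psi(s)=\log\mathbb Ee^{s\Delta}$. The range of $\Delta$ has length at most $4B$, so tilting by $e^{s\Delta}$ multiplies each probability by at least $e^{-4Bs}$. Hence $\Psi''(s)\ge e^{-4Bs}\operatorname{Var}\Delta$, and

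$$\mathrm{KL}(G^*_e\|G_e)=\int_0^1(1-s)\Psi''(s)\,ds\ge\frac{\operatorname{Var}\Delta}{2+4B}.$$

Since $\Delta=0$ when $\kappa=0$, Cauchy–Schwarz gives $(\mathbb E\Delta)^2\le(1-\gamma)\mathbb E\Delta^2$. Thus $\operatorname{Var}\Delta\ge\gamma\,\mathbb E\Delta^2$. Sum over $e$ and divide by $N$. ∎

**Proof of Theorem 2(b).** Let $\phi_z(v)$ be $v_\kappa-v_0$ clipped to $[-2B,2B]$, minus $\eta^*_z$. Then $|\phi|\le4B$ and $\phi(g^*)=0$, and (5) gives $\mathcal E(\hat g)\le\mathbb D\phi(\hat g)$. Proposition B.3 bounds the latter by $Ct\lambda\sqrt{d/N}$. This settles the case $\lambda\le\epsilon$, and the case where the second term attains the minimum.

Otherwise, Bernstein's inequality and a union bound give, with probability at least $1-e^{-u}$,

$$\mathbb D\phi(g')\le C\sqrt t\rho\,\|\phi(g')\|_{L^2(p)}+CBt\rho^2\quad\text{for all }g'\in\mathcal C_\epsilon .$$

Choose $g'$ with $\|\hat g-g'\|_p\le\epsilon$, so that $\|\phi(g')\|_{L^2(p)}\le\|\phi(\hat g)\|_{L^2(p)}+C\epsilon$. Proposition B.2 and Lemma C.1 yield

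$$\mathcal E(\hat g)\le C\rho\sqrt{t(1+B)\mathcal E(\hat g)/\gamma}+C(1+B)t\rho^2 .$$

Hence $\mathcal E(\hat g)\le Ct(1+B)\rho^2/\gamma$. ∎

**Proof of Theorem 2(c).** The first inequality is Cauchy–Schwarz. For the second, let $h_e$ be the Hellinger distance between $p(\cdot\mid e)$ and $p_g(\cdot\mid e)$. The two conditional means differ by at most $\tilde uh_e$, so the excess risk is at most $\tilde u^2\sum_ep_eh_e^2$. Now apply $\|a\|\cdot\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|$ to $a=\sqrt{p(e,\cdot)}$ and $b=\sqrt{p_g(e,\cdot)}$. ∎

### C.3 Why the exponent 1/4 occurs

When $\gamma$ is small, raising all the rating scores of a user costs almost nothing in population loss. The minimizer then spends its embeddings on fitting fluctuations in the users' activity.

**Proof of Theorem 3.** Let $\epsilon^2=c_0\log N/\sqrt n$ for a small constant $c_0$. Define $a$ by $2e^a\cosh(\epsilon/2)=N$, and set

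$$g^*_e=(0,\ a+\epsilon/2,\ a-\epsilon/2),\qquad B=3a,\quad\chi=2B,\quad M^1=0,\quad M^2=I_3 .$$

Then $G^*_{e0}=1/(mn)$, so $p_{e\kappa}=G^*_{e\kappa}/N$ is a distribution with uniform marginal on the entries. Let $\xi_z$ be the number of occurrences of $z$ minus $Np_z$, and let $\xi_i=\sum_{j,\kappa}\xi_{ij\kappa}$. All the estimates below hold with probability tending to one.

*Step 1: the minimizer correlates with the noise.* Each $\xi_i$ is a centered binomial with variance of order $n$. Lemma E.6 and McDiarmid's inequality give $\sum_i|\xi_i|\ge c\sqrt{Nm}$.

Consider the feasible competitor $\bar g_{ij}=(2+\mathbf 1\{\xi_i>0\})(0,a,a)$. Since $\sum_i\xi_i=0$, we have $\langle\xi,\bar\eta\rangle=\frac a2\sum_i|\xi_i|$. Moreover $e^{-B}/3\le\bar G_{e0}\le G^*_{e0}$, so the chain rule gives $\mathrm{KL}(G_e^*\|\bar G_e)\le(B+2)/(mn)+\epsilon^2$. By (5) and $\mathcal E(\hat g)\ge0$, if $c_0$ is small enough,

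$$\langle\xi,\hat\eta\rangle\ge\langle\xi,\bar\eta\rangle-(B+2)-mn\epsilon^2\ge c_1B\sqrt{Nm}.\tag{6}$$

*Step 2: an accurate model cannot do so.* Since $r=1$ and $\sigma$ is linear, $\hat\eta_{ij\kappa}=x_iw_{j\kappa}$, where we normalize so that $\|x\|_\infty\le1$ and $\|w\|_\infty\le2B$. Put $v_j=w_{j1}-w_{j2}$.

Suppose that $\|p-p_{\hat g}\|_1\le\tau^2\epsilon$ for a constant $\tau\le1/10$. The triangle inequality gives

$$\sum_ep_e\|p(\cdot\mid e)-p_{\hat g}(\cdot\mid e)\|_1\le2\|p-p_{\hat g}\|_1 .$$

Hence, for some item $j$, the average over $i$ of $|\varsigma(x_iv_j)-\varsigma(\epsilon)|$ is at most $\tau^2\epsilon$. By Markov's inequality and $\epsilon\to0$, all but $\tau m$ users satisfy $|x_iv_j-\epsilon|\le5\tau\epsilon$. With $x_0=\epsilon/v_j$, it follows that

$$x=x_0\mathbf 1+y+y',\qquad|x_0|\le2,\quad\|y\|_\infty\le10\tau,\quad\|y'\|_\infty\le3,\quad|\operatorname{supp}y'|\le\tau m .$$

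For a fixed set $\mathcal X\subset\{-1,0,1\}^m$, Hoeffding's inequality gives, with probability at least $1-e^{-n}$,

$$\max_{s\in\mathcal X}\ \max_{s'\in\{\pm1\}^{2n}}\langle\xi,s\otimes s'\rangle\le C\sqrt{N(n+\log|\mathcal X|)}.$$

Apply this to $\{\pm\mathbf 1\}$, to $\{\pm1\}^m$, and to the vectors with at most $\tau m$ nonzero coordinates. By convexity,

$$\langle\xi,\hat\eta\rangle\le CB\sqrt{Nm}\Big(\sqrt{n/m}+\tau+\sqrt{\tau\log(2e/\tau)}\Big).$$

For small $\tau$ and large $n$, this contradicts (6). Therefore $\|p-p_{\hat g}\|_1>\tau^2\epsilon$. This is the claim, because $(mr+D_2)/N\asymp1/n$. ∎

## Appendix D. Lower Bounds

Assume the hypotheses of Theorem 4. Let $r'\le r-1$ and $b$ be positive integers with $2b+3\le L$ and $r'b\le\min(m,n)$.

If $m\ge n$, split the items into $r'b$ groups whose sizes differ by at most one. A *cell* consists of the entries of one user within one group. If $m<n$, exchange the roles of users and items. There are $J=\max(m,n)r'b$ cells, and each contains a fraction of the entries between $1/(2J)$ and $2/J$.

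**Proposition D.1.** *Let $0\le b_0\le\Lambda/8$ and $0<\epsilon\le\epsilon_0:=\Lambda\,49^{-b-1}/(8\sqrt{r'})$. There is an initialization for which $\mathcal G$ contains, for every $\omega\in\{0,1\}^J$, the tensor*

$$g^\omega_e=\big(b_0,\ \epsilon(1-\omega_c),\ 0,\dots,0,\ \epsilon\omega_c\big)\qquad(e\text{ in cell }c).$$

*Proof.* We first build a network whose layers $A^\ell$ and embeddings all have norm at most one. Unused coordinates are set to zero.

*Encoding.* Suppose that $m\ge n$, and index the groups by $(a,l)\in[r']\times[b]$. Let $\zeta_{ia}=\sum_{l\le b}\omega_{ial}4^{-l}$ and $w_i=(\zeta_{ia})_a/\sqrt{r'}$. For an item $j$ in group $(a,l)$, let $v_j$ be $4^{l-b}$ times the $a$th basis vector. Both vectors have norm at most one, and $\langle w_i,v_j\rangle=y/\sqrt{r'}$ with $y=4^{l-b}\zeta_{ia}\in[0,1]$. If $m<n$, exchange the two constructions.

Set $x_i=(1,w_i)/\sqrt2$, and give $A_j^1$ the rows $(1,0)/\sqrt2$, $(1/\sqrt{r'},0)/\sqrt2$ and $(0,v_j)/\sqrt2$. Then $\|A^1_j\|\le1$. The first output channel equals $1/2$, and we copy it up to the last layer. The other two channels equal $(1,y)/(2\sqrt{r'})$.

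*Decoding.* The tent map $\mathsf t(y)=2y-4(y-\frac12)_+$ on $[0,1]$ satisfies $\mathsf t^{2b}(y)=\operatorname{dist}(4^by,2\mathbb Z)$. Call this number $\theta$. It is at most $1/3$ if $\omega_c=0$, and at least $2/3$ if $\omega_c=1$. Thus

$$\omega_c=3(\theta-\tfrac13)_+-3(\theta-\tfrac23)_+ .$$

Up to a common positive factor, the layers act as follows.

- Layer 2 computes $(1,y,(y-\frac12)_+)$.
- Each of the next $2b-1$ layers replaces $y$ by $\mathsf t(y)$ in this triple.
- The next layer applies $\mathsf t$ once more and outputs $(1,(\theta-\frac13)_+,(\theta-\frac23)_+)$. Identity layers follow as needed.
- The last layer outputs $1-\omega_c$ and $\omega_c$.

The non-identity hidden blocks have Frobenius norm below 7, and the two output rows have norm below 7. Divide each of these $2b+2$ blocks by 7. The copied channel forms a separate diagonal block, so $\|A^\ell\|_\ell\le1$. The bits now emerge with amplitude $49^{-b-1}/(2\sqrt{r'})$, and $A^2,\dots,A^L$ do not depend on $\omega$. After shrinking the rows of $A^L$, the network computes $4g^\omega/\Lambda$.

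*Scaling.* Let $s=1+\nu+\beta/L\le2\beta$. Take $M^1=0$ and $W^1=(s/2)A^1$. For $\ell\ge2$, take $M^\ell=(1+\nu)A^\ell$ and $W^\ell=s(1-\frac1{2L})A^\ell$. The total distance to initialization is at most

$$\frac s2+(L-1)\frac{\beta-s/2}L\le\beta .$$

Multiply the embeddings by $\chi$. By homogeneity, the output is multiplied by $\frac\Lambda2(1-\frac1{2L})^{L-1}\ge\Lambda/4$. Shrinking the embeddings makes this factor exactly $\Lambda/4$. ∎

**Proof of Theorem 4.** In part (a), put $T=\Lambda^2$. In both parts, let $Q=\mathfrak D(T)/(m+n)$, so that $\log2\le Q\le\min(m,n)/2$. Choose

$$r'=\min(r-1,\lceil Q\rceil),\qquad b=\max\big(1,\lfloor Q/(10r)\rfloor\big).$$

Then $Q/40\le r'b\le2Q$, and $2b+3\le L$ because $Q\le rL$. Hence Proposition D.1 applies, with $\mathfrak D(T)/80\le J\le2N$.

We also have $T\ge r(e^{Q/r}-1)\ge Q$. If $b=1$, then $r'\le2T$. If $b>1$, then $r'e^{10b}\le re^{Q/r}\le2T$. In either case $r'e^{10b}\le CT$. Since $e^5>49$, this gives $\epsilon_0\ge c$ in part (a) and $\epsilon_0\ge c\sqrt{J/N}$ in part (b).

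For $\epsilon\le1$, let $Z=e^\epsilon+k-1\in[2,k+2]$. Let $\pi_0,\pi_1$ be the two conditional rating distributions occurring in $g^\omega$, with means $f_0,f_1$. Then

$$\frac{f_1-f_0}{\tilde u}=\frac{\|\pi_1-\pi_0\|_1}2=\frac{e^\epsilon-1}Z\ge\frac\epsilon{k+2},\qquad\mathrm{KL}(\pi_1\|\pi_0)=\mathrm{KL}(\pi_0\|\pi_1)\le\epsilon^2.\tag{7}$$

*Part (a).* Take $\epsilon=\min(1,\epsilon_0)$ and $b_0=0$. Let the entries be uniform, and let the $o$th rating be $\bar u+\varepsilon_o\tilde u/2$, where $\bar u=(u_1+u_k)/2$ and the $\varepsilon_o$ are independent signs. Let $X_c$ be the sum of the signs observed in cell $c$. Set $\omega_c=1$ if $X_c>0$ and $\omega_c=0$ if $X_c<0$, breaking ties by a fair coin. Then

$$\mathcal P_{\rm pop}(g^\omega)-\mathcal P_{\rm emp}(g^\omega)=-\mathbb D(F-\bar u)^2+\frac{\tilde u}N\sum_cX_c(f_{\omega_c}-\bar u).$$

By symmetry, $\omega$ is independent of the sampled entries, so the first term has mean zero. The second has mean $\tilde u(f_1-f_0)\sum_c\mathbb E|X_c|/(2N)$. Since $\mathbb EX_c^2\ge N/(2J)\ge1/4$, Lemma E.6 and (7) bound this below by $c_k\tilde u^2\sqrt{J/N}$.

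*Part (b).* Take $\epsilon=\min(\epsilon_0,\frac12\sqrt{J/N})$ and $b_0=\log(Z(mn/N-1))\in[0,B]$. Then $1-G^\omega_{e0}=N/(mn)\le1/2$. Hence $p^\omega(e,\kappa)=\pi_{\omega_c}(\kappa)/(mn)$ satisfies the hypotheses of Theorem 2(b), with $\gamma\ge1/2$.

If $\omega$ and $\omega'$ differ in one cell, the divergence between the two sample laws is at most $2N\epsilon^2/J\le1/2$. Both losses are sums over cells. By (7), Lemma E.5 applies with $\alpha=c_k\epsilon/J$ for the $L^1$ loss, and with $\alpha=c_k\tilde u^2\epsilon^2/J$ for the excess square loss. Since $\epsilon^2\ge c\,\mathfrak D(T)/N$, the proof is complete. ∎

## Appendix E. Classic Lemmas

Besides symmetrization and the inequalities of Hoeffding, Bernstein and McDiarmid, we use the following facts.

**Lemma E.1** ([17, Ch. 2]). *Let $\|X\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{X^2/s^2}\le2\}$. Then:*

- *$\mathbb P(|X|>\sqrt u\,\|X\|_{\psi_2})\le2e^{-u}$ and $\log\mathbb Ee^{X-\mathbb EX}\le C\|X\|^2_{\psi_2}$;*
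- *for independent variables, $\|\sum_a(X_a-\mathbb EX_a)\|^2_{\psi_2}\le C\sum_a\|X_a\|_{\psi_2}^2$;*
- *for arbitrary variables, $\|(\sum_aX_a^2)^{1/2}\|^2_{\psi_2}\le\sum_a\|X_a\|^2_{\psi_2}$.*

**Lemma E.2** (Vector contraction [16]). *Let the $\varphi_o$ be real-valued and $A$-Lipschitz for the Euclidean norm. For independent signs and any class of vector-valued functions $f$,*

$$\mathbb E\sup_f\sum_o\varepsilon_o\varphi_o(f(z_o))\le\sqrt2A\,\mathbb E\sup_f\sum_{o,a}\varepsilon_{oa}f_a(z_o).$$

**Lemma E.3** (Grothendieck [17, Ch. 3]). *For a real matrix $A$ and vectors $v_a,y_i$ in the unit ball of a Hilbert space,*

$$\sum_{a,i} A_{ai}\langle v_a,y_i\rangle\le2\max_{s_a,s_i'\in\{\pm1\}}\sum_{a,i} A_{ai}s_as'_i .$$

**Lemma E.4** ([9]; [18, Ch. 2]). *Consider a class of $[0,1]$-valued functions with $D$ real parameters. Suppose that, for each input and each threshold, the comparison of the output with the threshold is determined by the signs of at most $s$ polynomials of degree at most $\Delta$ in the parameters. Then the pseudo-dimension is at most $v=CD\log(2s\Delta)$, and the Rademacher complexity is at most $C\sqrt{v/N}$.*

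**Lemma E.5** (Assouad [19, Ch. 2]). *Let the laws $(P_\omega)_{\omega\in\{0,1\}^J}$ satisfy $\mathrm{KL}(P_\omega\|P_{\omega'})\le1/2$ whenever $\omega,\omega'$ differ in one coordinate. Let the loss be $\sum_c\ell_c(\cdot,\omega_c)$, with $\ell_c\ge0$ and $\ell_c(\cdot,0)+\ell_c(\cdot,1)\ge\alpha$. Then every estimator has maximal risk at least $J\alpha/4$.*

**Lemma E.6.** *Let $X$ be a sum of independent centered variables bounded by one, with $v=\mathbb EX^2\ge1/4$. Then $\mathbb E|X|\ge c\sqrt v$.*

Indeed, $\mathbb EX^4\le v+3v^2$, and Hölder's inequality gives $\mathbb E|X|\ge v^{3/2}/(\mathbb EX^4)^{1/2}$.
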